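# Using a Random Walk to Bound the Fractional Distance of Binary Linear Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short proof is given of the girth theorem of Feldman, Wainwright, and Karger for linear programming (LP) decoding: a factor graph with girth $g$ and minimum variable degree $\delta\geqslant 2$ has max-fractional distance at least $(\delta-1)^{\lceil g/4\rceil-1}$. The proof follows a random walk defined by a feasible point of the LP, and bounds the probability of each trajectory by a telescoping product. It uses no pseudocodeword graph, fundamental cone, or layered tree. The resulting guarantee for the binary-symmetric channel is also proved.**

**Started at a check node, the same walk shows that the fractional distance $d_{\mathrm{frac}}$ is at least $2(\delta-1)^{\lfloor g/4\rfloor-1}$, whatever the check degrees. For codes of length $n$ with $\delta\geqslant3$ and girth $\Omega(\log n)$, this gives $d_{\mathrm{frac}}=\Omega(n^{1-\epsilon})$ for some constant $\epsilon<1$.**

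***Index Terms*—Fractional distance, girth, low-density parity-check (LDPC) codes, LP decoding, pseudocodewords, random walks.**

## I. Introduction

Low-density parity-check (LDPC) codes go back to Gallager [2], and Tanner [3] showed that their minimum distance is exponential in the girth of the factor graph when all variable degrees are at least three. Feldman, Wainwright, and Karger [1] obtained a counterpart for an efficient decoder. They showed that linear programming (LP) decoding corrects any number of errors below half the *max-fractional distance*, and that this distance is also exponential in the girth. The girth bound [1, Theorem 11] is the substance of their worst-case guarantee, and we take it as their main theorem.

In this paper, we prove that theorem directly from the constraints of the LP. A feasible point $f$ defines a random walk on the factor graph. If all variable degrees are at least $\delta\geqslant2$, a given step from bit $i$ to bit $i'$ has probability at most $f_{i'}/((\delta-1)f_i)$. These bounds telescope, and below half the girth a trajectory is determined by its endpoint. The theorem then says only that the walk must end somewhere.

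We also derive the error-correction guarantees [1, Theorems 9 and 10] and a girth bound on the fractional distance itself. The one result we take from the literature is the existence of graphs with logarithmic girth, which is needed only to exhibit codes.

### A. Relation to Earlier Proofs

The proof in [1] clears denominators in a vertex of the polytope and builds a graph with many copies of each node. It then packs disjoint trees into that graph, one for each copy of the heaviest bit.

The simplest earlier proof known to us is the *tree bound* of Kelley, Sridhara, Xu, and Rosenthal [4], [5, Theorem 3.1]; see also Xia and Fu [6]. It first passes to the inequalities of the fundamental cone [7]. It then unfolds the factor graph into a layered tree, bounds the weight of each layer by that of the one before, and adds up the disjoint layers. The parity of $g/2$ gives two cases.

Our proof has none of these stages. The defining equation of the LP takes the place of the cone, and a product along one path takes the place of the layers. The tree bound is itself short, so the saving over it is much smaller than the saving over [1]. The growth also has the same source in all three proofs, namely the $\delta-1$ unused checks at each bit. By keeping all its layers, the tree bound gets a better constant than [1]. The walk recovers that constant too (see the Appendix).

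### B. Previous Results

Random walks driven by a pseudocodeword are due to Vontobel [8]. He used them to extend the local-optimality certificates of Arora, Daskalakis, and Steurer [9]; see also Halabi and Even [10]. Alon, Hoory, and Linial [11] used nonbacktracking random walks to bound the size of a graph of large girth. What we add is the use of the endpoint estimate (5) to prove the girth theorem, and its application at a check node in Theorem 5. We have not seen either elsewhere.

The ideas behind Lemmas 2 and 4 come from [1], where they appear as the "relative solution" and as a scaling argument that is mentioned without details. We prove both lemmas here.

### C. Outline

Section II fixes notation. Section III contains the proof of the girth theorem. We apply it to decoding in Section IV, treat the fractional distance in Section V, and close with some remarks in Section VI.

## II. Background

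Let $G$ be a factor graph with $n$ variable nodes, and write $N(\cdot)$ for neighborhoods. Let $\delta$ be the minimum degree of a variable node and $g$ the girth, which we take to be finite. A *codeword* is a vector $y\in\{0,1\}^n$ with even weight on $N(j)$ for every check $j$.

A walk is *nonbacktracking* if it never uses an edge twice in succession. We use the girth only through the following fact.

**(U)** *Two nonbacktracking walks with the same start, the same end, and total length less than $g$ are equal.*

Indeed, their union has fewer than $g$ edges and so is a forest. In a forest, a nonbacktracking walk is the unique path between its ends.

### A. LP Relaxation

Let $E_j$ be the family of even-sized subsets of $N(j)$, including $\emptyset$. The polytope $Q$ of [1] consists of the pairs $(f,w)$ with $f\in[0,1]^n$ such that, for every check $j$,

$$w_{j,S}\geqslant0\quad(S\in E_j),\qquad \sum_{S\in E_j}w_{j,S}=1, \tag{1}$$

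$$f_i=\sum_{S\in E_j,\ S\ni i}w_{j,S}\qquad(i\in N(j)). \tag{2}$$

Its projection $\overline Q$ onto the coordinates $f$ contains every codeword.

Given the log-likelihood ratios $\gamma_i$ of the received word, the LP decoder minimizes $\sum_i\gamma_if_i$ over $\overline Q$. It *succeeds* if the transmitted codeword is the unique minimizer. On the binary-symmetric channel (BSC) with crossover probability below $1/2$, we may rescale so that $\gamma_i=+1$ when $0$ is received and $\gamma_i=-1$ when $1$ is received.

### B. Fractional Distances

The *fractional distance* $d_{\mathrm{frac}}$ is the least value of $\sum_if_i$ over the nonzero vertices of $\overline Q$. The *max-fractional distance* $d_{\mathrm{frac}}^{\max}$ is the largest $D$ such that

$$\sum_if_i\geqslant D\max_if_i\qquad\text{for all }f\in\overline Q. \tag{3}$$

Both are infinite if $\overline Q=\{0^n\}$. The left side of (3) is linear and the right side is convex, so it suffices to test (3) at the vertices of $\overline Q$, or at those of $Q$. Hence this definition agrees with the one in [1]. Since $f_i\leqslant1$, we also have $d_{\mathrm{frac}}\leqslant d_{\mathrm{frac}}^{\max}$.

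## III. A Lower Bound Using the Girth

The following is Theorem 11 of [1]. That statement also assumes $\delta\geqslant3$, $g>4$, and check degrees at least two, which we do not need.

*Theorem 1:* If $\delta\geqslant2$, then $d_{\mathrm{frac}}^{\max}\geqslant(\delta-1)^{\lceil g/4\rceil-1}$.

*Proof:* Put $k=\lceil g/4\rceil-1$, so that $4k<g$. Fix $(f,w)\in Q$ and a variable node $v$ with $f_v>0$. Starting at $v$, take $k$ random steps, where a step from $i$ is as follows.

1. Pick a check $j\in N(i)$ uniformly, excluding the one (if any) by which we arrived.
2. Pick a set $S\in E_j$ containing $i$, with probability $w_{j,S}/f_i$.
3. Move through $j$ to the smallest element $i'$ of $S\setminus\{i\}$.

The probabilities in rule 2 sum to one by (2). The node $i'$ exists because $|S|$ is even, and the walk can continue because $f_{i'}\geqslant w_{j,S}>0$.

To reach $i'$ through $j$, we must pick $j$ and then a set containing $i'$. So by (2) again, whatever the earlier steps were,

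$$\Pr[\,i\to j\to i'\,]\leqslant\frac1{\delta-1}\sum_{S\ni i'}\frac{w_{j,S}}{f_i}=\frac1{\delta-1}\cdot\frac{f_{i'}}{f_i}. \tag{4}$$

The walk is nonbacktracking and has $2k$ edges, so by (U) at most one trajectory ends at a given node $u$. Multiplying (4) along that trajectory gives

$$\Pr[\text{the walk ends at }u]\leqslant\frac1{(\delta-1)^k}\cdot\frac{f_u}{f_v}. \tag{5}$$

Summing over $u$, we get $(\delta-1)^kf_v\leqslant\sum_uf_u$. □

## IV. Analysis of LP Decoding

We now turn Theorem 1 into a guarantee for the decoder. The transmitted codeword is arbitrary throughout.

### A. Reflection in a Codeword

*Lemma 2:* If $y$ is a codeword and $f\in\overline Q$, then the vector $x$ with $x_i=|f_i-y_i|$ lies in $\overline Q$.

*Proof:* Choose $w$ with $(f,w)\in Q$. For each check $j$, the set $Y_j=\{i\in N(j):y_i=1\}$ has even size, so symmetric difference with $Y_j$ permutes $E_j$. Give the set $S\oplus Y_j$ the weight $w_{j,S}$. The sets containing $i$ now have total weight $f_i$ if $y_i=0$, and $1-f_i$ if $y_i=1$. □

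The map $f\mapsto x$ is an involution of $\overline Q$ that sends $y$ to $0^n$, and

$$\sum_i\gamma_i(f_i-y_i)=\sum_i(-1)^{y_i}\gamma_i\,x_i. \tag{6}$$

Thus the decoder fails exactly when some nonzero $x\in\overline Q$ makes the right side of (6) nonpositive. On a memoryless symmetric channel, the joint law of the numbers $(-1)^{y_i}\gamma_i$ does not depend on $y$. Neither, then, does the probability of failure, which is Theorem 6 of [1].

### B. Error Correction

*Theorem 3:* On the BSC with crossover probability below $1/2$, the LP decoder succeeds if at most $\lceil d_{\mathrm{frac}}^{\max}/2\rceil-1$ bits are flipped. In particular, it succeeds if at most $\lceil d_{\mathrm{frac}}/2\rceil-1$ bits are flipped.

*Proof:* Let $y$ be sent and let $\mathcal E$ be the set of flipped bits, so that $2|\mathcal E|<d_{\mathrm{frac}}^{\max}$. The number $(-1)^{y_i}\gamma_i$ equals $-1$ for $i\in\mathcal E$ and $+1$ otherwise. Take any $f\neq y$ in $\overline Q$, and let $x\neq0^n$ be as in Lemma 2. By (6) and (3),

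$$\sum_i\gamma_i(f_i-y_i)=\sum_ix_i-2\sum_{i\in\mathcal E}x_i\geqslant\big(d_{\mathrm{frac}}^{\max}-2|\mathcal E|\big)\max_ix_i>0.$$

So $y$ is the unique minimizer. The second claim holds because $d_{\mathrm{frac}}\leqslant d_{\mathrm{frac}}^{\max}$. □

## V. Fractional Distance

It remains to bound $d_{\mathrm{frac}}$ itself. Write $F_j=\sum_{i\in N(j)}f_i$ for the weight of $f$ around check $j$. Every nonempty even set has at least two elements, so (1) and (2) give

$$F_j=\sum_{S\in E_j}|S|\,w_{j,S}\geqslant2(1-w_{j,\emptyset}). \tag{7}$$

*Lemma 4:* If $\delta\geqslant1$ and $f$ is a nonzero vertex of $\overline Q$, then $F_j\geqslant2$ for some check $j$.

*Proof:* Choose $w$ with $(f,w)\in Q$. If the claim fails, then every $w_{j,\emptyset}$ is positive by (7). Multiply $f$ and all $w_{j,S}$ with $S\neq\emptyset$ by $1\pm\eta$, and adjust each $w_{j,\emptyset}$ to keep the total weight one. For small $\eta>0$, conditions (1) and (2) still hold. They force the coordinates into $[0,1]$, since every bit lies in a check. So both $(1+\eta)f$ and $(1-\eta)f$ lie in $\overline Q$, and $f$ is not a vertex. □

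If $\delta_r^+$ is the maximum check degree, Lemma 4 gives a coordinate $f_i\geqslant2/\delta_r^+$. Hence $d_{\mathrm{frac}}\geqslant(2/\delta_r^+)\,d_{\mathrm{frac}}^{\max}$, which is the comparison stated in [1]. We can remove the dependence on $\delta_r^+$ from the girth bound by starting the walk at the check.

*Theorem 5:* Let $\delta\geqslant2$ and $k=\lfloor g/4\rfloor-1$. For every $f\in\overline Q$ and every check $j$,

$$\sum_uf_u\geqslant F_j\sum_{t=0}^k(\delta-1)^t. \tag{8}$$

Consequently, $d_{\mathrm{frac}}\geqslant2\sum_{t=0}^k(\delta-1)^t$.

*Proof:* We may assume $F_j>0$. Start at $j$, move to $i\in N(j)$ with probability $f_i/F_j$, and take $k$ steps by the rules of Section III. Let $U_t$ be the set of nodes that the walk can occupy after $t$ of these steps.

Trajectories have at most $2k+1$ edges, and $4k+2<g$. By (U), each node is therefore reached by at most one trajectory. In particular, $U_0,\ldots,U_k$ are disjoint. Multiplying (4) along the trajectory to $u\in U_t$ bounds its probability by $f_u/((\delta-1)^tF_j)$. Hence $\sum_{u\in U_t}f_u\geqslant(\delta-1)^tF_j$, and summing over $t$ gives (8). The last claim follows from Lemma 4. □

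This exceeds the bound $(2/\delta_r^+)(\delta-1)^{\lceil g/4\rceil-1}$ obtained from [1] whenever $\delta_r^+\geqslant\delta$. That condition holds whenever there are no more checks than bits.

*Corollary 6:* If $\delta\geqslant3$ and $g\geqslant c\log_2n$ with $c>0$, then $d_{\mathrm{frac}}\geqslant\frac12n^{c/4}$.

*Proof:* Theorem 5 gives $d_{\mathrm{frac}}\geqslant2^{\lfloor g/4\rfloor}\geqslant2^{g/4-1}$. □

For fixed $3\leqslant a<b$, Gallager [2, Appendix C] constructs arbitrarily large factor graphs with variable degree $a$, check degree $b$, and girth $\Omega(\log n)$. Their codes have rate at least $1-a/b$. By Corollary 6 and Theorem 3, they have $d_{\mathrm{frac}}=\Omega(n^{1-\epsilon})$ for some constant $\epsilon<1$, and the LP decoder corrects $\Omega(n^{1-\epsilon})$ errors on the BSC.

## VI. Discussion

Suppose that $G$ is obtained from an ordinary graph by placing a check on each edge, and take $f=1^n$. Theorem 1 then says that a graph with minimum degree $\delta$ and girth greater than $2k$ has at least $(\delta-1)^k$ vertices. This is the Moore bound in its crude form, so any proof of the theorem must prove that bound as well. Our proof adds only rule 2 and the factor $f_{i'}/f_i$ to the usual argument for it.

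Short cycles can be tolerated if they are few. If at most $M$ nonbacktracking walks of length $2k$ join any two variable nodes (equal or distinct), then (5) holds with an extra factor $M$. For $\delta\geqslant2$ this gives $d_{\mathrm{frac}}^{\max}\geqslant(\delta-1)^k/M$, with no assumption on the girth. The walk does not yield the correction of a constant fraction of errors, which is known under expansion hypotheses [12].

## Appendix
## Recovering the Tree Bound

We check that the walk also gives the sharper constant of [4], [5].

*Proposition 7:* Let $\delta\geqslant2$ and $k=\lceil g/4\rceil-1$. Then

$$d_{\mathrm{frac}}^{\max}\geqslant\begin{cases}1+\delta\sum_{t=0}^{k-1}(\delta-1)^t,&g=4k+2,\\[4pt] 2\sum_{t=0}^{k}(\delta-1)^t,&g=4k+4.\end{cases}$$

*Proof:* Fix $(f,w)\in Q$ and $v$ with $f_v>0$. If $g=4k+4$, take any $j\in N(v)$. We have $f_v\leqslant1-w_{j,\emptyset}$, so $F_j\geqslant2f_v$ by (7), and the claim follows from (8).

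If $g=4k+2$, let $U_t$ be the set of possible positions of the walk from $v$ after $t$ steps. The sets $U_0=\{v\},U_1,\ldots,U_k$ are disjoint by (U). The first step has at least $\delta$ checks to choose from, so the argument for (5) gives $\sum_{u\in U_t}f_u\geqslant\delta(\delta-1)^{t-1}f_v$ for $1\leqslant t\leqslant k$. Adding these inequalities and the weight $f_v$ of $U_0$ proves the claim. □
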